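# Adaptive Control with One Bit of Memory and a Clock for Lyapunov Stable Stochastic Linear Systems with Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a deterministic, time-varying output feedback controller that stores a single bit and respects any prescribed positive input bound. Of the plant, it knows only the input and output dimensions and an upper bound on the order. For every stabilizable, detectable, Lyapunov stable linear plant within that bound, the closed-loop state is proven to be mean square bounded. The disturbance is assumed to be a martingale difference sequence, and both it and the sensor error must have bounded conditional moments of some order above three. We also prove that, from order two on, the bit cannot be removed.

## I. Introduction

A controller for an uncertain plant often has to work with actuators of limited range, and with disturbances that are occasionally very large. Adaptive control deals with the uncertainty by accumulating data, usually in a least squares estimator whose size grows with the order of the plant. This raises a basic question: how much does a controller have to remember in order to keep such a plant bounded?

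For known Lyapunov stable plants, mean square boundedness under bounded inputs was established in [5], and with arbitrarily small inputs in [6], [7]. For unknown plants, Siriya, Zhu, Nešić and Pu [1] proved it in the scalar case, with Gaussian disturbances and exact state measurements, using least squares and random excitation. They identified higher dimensions and other noise distributions as the next steps.

Later work treats reachable multi-dimensional plants whose system matrix has norm at most one. The high probability bounds in [2] require sub-Gaussian noise, an excitation hypothesis, and an input bound that is large relative to the noise. Such bounds are placed in a nonlinear framework in [3], and obtained for learning-based predictive control in [4]. All of these controllers measure the full state and store real-valued regression statistics.

Controllers that store little have been studied elsewhere. Extremum seeking handles unknown control directions through time-varying feedback, also with bounded inputs [8], [9], [10]. These results are deterministic and semiglobal, and need access to a cost or control Lyapunov function. Artstein [11] showed that a finite automaton can stabilize a known harmonic oscillator from its position, although static feedback cannot. In statistics, Cover [12] showed that a few memory states suffice for hypothesis testing if the update rule may depend on time.

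We are not aware of an earlier finite-memory solution to the problem of [1] for unknown, partially observed plants. We give one, and determine the least memory it can have. There are two contributions.

Firstly, for each order bound $n$ we give one deterministic controller, with one bit of memory and a clock, that works for all stabilizable, detectable, Lyapunov stable plants of order at most $n$. It uses noisy outputs and arbitrarily small inputs. If the disturbance is a martingale difference sequence and both noises have bounded conditional moments of order $q>3$, then all state moments of order $p<q-1$ are bounded. This contains the guarantee of [1, Theorem 1], obtained here with a different controller.

Secondly, we exhibit a second-order plant in this class for which every memoryless controller fails, even a randomized, time-varying one designed for that plant. The least memory is therefore exactly one bit for every $n\ge2$.

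These results concern what is possible. Our constants are very large, and nontrivial Jordan blocks on the unit circle are not covered.

*Notation.* We write $\mathbb N_0=\mathbb N\cup\{0\}$, and $\mathrm i$ for the imaginary unit. The Euclidean norm and its induced matrix norm are denoted by $|\cdot|$, and the maximum norm by $|\cdot|_\infty$. The torus is $\mathbb T^s=\mathbb R^s/\mathbb Z^s$. The positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. They may depend on the plant, the controller, the noise bound and fixed exponents. They never depend on time, on $x_0$, or on the levels $h,\ell$ introduced below.

## II. Problem Setup

Consider the system
$$X_{t+1}=AX_t+BU_t+W_t,\qquad Y_t=HX_t+E_t,\qquad X_0=x_0, \tag{1}$$
with states in $\mathbb R^n$, inputs in $\mathbb R^m$ and outputs in $\mathbb R^d$. A plant of lower order can be padded with states that are identically zero, so $n$ need only be an upper bound. Let $(\mathcal F_t)_{t\in\mathbb N_0}$ be a filtration for which $W_t$ and $E_t$ are $\mathcal F_{t+1}$-measurable. We assume the following.

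**A1.** There are constants $q>3$ and $S<\infty$ such that, for all $t$,
$$\mathbb E[W_t\mid\mathcal F_t]=0,\qquad \mathbb E\big[|W_t|^q+|E_t|^q\mid\mathcal F_t\big]\le S.$$

**A2.** The matrix $A$ is Lyapunov stable, that is, $\sup_t|A^t|<\infty$. The pair $(A,B)$ is stabilizable and $(A,H)$ is detectable.

*Remark.* A1 permits dependent, degenerate and heavy-tailed noise, as well as biased sensor errors. A2 permits $|A|>1$, and no norm in which $A$ is non-expansive is known to the designer.

A *one-bit policy* has the form
$$U_t=\pi_t(M_t,Y_t),\qquad M_{t+1}=\mu_t(M_t,Y_t),\qquad M_t\in\{0,1\},$$
where the Borel maps $\pi_t,\mu_t$ are fixed in advance. Their dependence on $t$ is what we call the clock. A *memoryless policy* has the form $U_t=\pi_t(Y_t,\xi_t)$, where $(\xi_t)$ is any random sequence independent of the noise.

We seek a policy that depends only on $n,m,d$ and a given $U_{\max}>0$, and that meets two requirements whenever A1–A2 hold.

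**G1.** $|U_t|\le U_{\max}$ for all $t\in\mathbb N_0$.

**G2.** $\sup_t\mathbb E|X_t|^2<\infty$ for every $x_0$.

## III. Method and Main Result

Time is divided into *frames* of $3n$ steps. For each frame, a fixed schedule supplies a guess of the first $2n$ outputs and a plan for the last $n$ inputs. The bit records whether the guess has been right so far, and the plan is applied only if the whole guess is right.

> **Algorithm 1** (Guess, Check, Act)
>
> **Inputs:** $n,m,d,U_{\max}$.
>
> For $k=0,1,\dots$:
>
> 1. Read $h_k$, $\hat y_k$ and $\mathbf u_k$ from the schedule (2)–(5). Set $M\leftarrow1$.
> 2. For $s=0,\dots,2n-1$: apply $U_{3nk+s}=0$, and set $M\leftarrow0$ if $|2^{-h_k}Y_{3nk+s}-\hat y_{k,s}|_\infty>\eta_{h_k}$.
> 3. For $s=0,\dots,n-1$: apply $U_{3nk+2n+s}=M\mathbf u_{k,s}$.

Here $\hat y_{k,s}\in\mathbb R^d$ and $\mathbf u_{k,s}\in\mathbb R^m$ are the consecutive blocks of $\hat y_k$ and $\mathbf u_k$. We now define the schedule, which does not depend on any measurement.

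*Guesses.* Let $D=2nd$ and $\alpha=(2^{1/(D+2)},2^{2/(D+2)},\dots,2^{(D+1)/(D+2)})$. Let $(\omega_{k,0},\dots,\omega_{k,D})\in(0,1]^{D+1}$ represent $k^2\alpha$ modulo one. The *level* and the *guess* of frame $k$ are
$$h_k=\lfloor1/\omega_{k,0}\rfloor,\qquad \hat y_k=h_k\,(2\omega_{k,1}-1,\dots,2\omega_{k,D}-1). \tag{2}$$
For $h\in\mathbb N$, put
$$\eta_h=h^{-4n-2},\qquad P_h=\frac{(\eta_h/h)^D}{h(h+1)},\qquad T_h=2^{\lceil h-\log_2P_h\rceil}. \tag{3}$$
The $T_h$ are strictly increasing powers of two. With $\mathbf Y_k=(Y_{3nk},\dots,Y_{3nk+2n-1})$, we call frame $k$ a *hit* if $|2^{-h_k}\mathbf Y_k-\hat y_k|_\infty\le\eta_{h_k}$.

*Amplitude of a guess.* Let $\mathcal Z$ be the set of sequences $(y_t)_{t\ge0}$ in $\mathbb R^d$ that are annihilated by some monic real polynomial in the shift, of degree $n$ and with all roots on the unit circle. For $w\in\mathbb R^D$, define
$$v_h(w)=\inf_{y\in\mathcal Z}\Big\{\Big(\frac1{h^2}\sum_{t<h^2}|y_t|^2\Big)^{1/2}+(2h^2)^{2n}\,\big|w-(y_0,\dots,y_{2n-1})\big|\Big\}. \tag{4}$$

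*Plans.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[1,2]$ and vanishes outside $[1/2,4]$. Let $J_1,\dots,J_L$ be the standard basis of $\mathbb R^{nm\times D}$, so $L=nmD$. Set $\varphi_{h,i}(k)=2\pi(2i-1)k/T_h$. With $h=h_k$ and $v=v_h(\hat y_k)$, the plan is
$$\mathbf u_k=\frac{U_{\max}}{5Lh}\,\chi(v)\sum_{i=1}^L\big(\cos\varphi_{h,i}(k)-v\sin\varphi_{h,i}(k)\big)J_i\hat y_k. \tag{5}$$

The design works as follows. At a hit, the guess nearly equals the rescaled outputs, so the plan acts as a feedback of data that were never stored. Hits are rare, but a large state changes its amplitude so slowly that many hits occur in the meantime. The function $v_h$ measures this amplitude without a model. The slow sinusoids in (5) then reduce it by extremum seeking, in the Lie bracket form of [8], [9].

**Theorem 1.** *Fix $n,m,d\in\mathbb N$ and $U_{\max}>0$.*

1. *Algorithm 1 satisfies G1. If A1–A2 hold, then for each $p\in[1,q-1)$ there is $C>0$ such that*
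$$\mathbb E|X_t|^p\le C\Big(1+\frac{|x_0|^q}{1+t}\Big)\qquad\text{for all }t\in\mathbb N_0,\ x_0\in\mathbb R^n. \tag{6}$$
*In particular, G2 holds.*

2. *If $n\ge2$, there is a system satisfying A1–A2, with Gaussian disturbances and $E_t=0$, for which every memoryless policy satisfying G1 gives $\mathbb E|X_t|^2\ge2t$ for all $t$ and $x_0$.*

## IV. Proof of Main Result

We first explain the argument. We then state four lemmas with short sketches, and use them to prove Theorem 1. Complete proofs of the lemmas are in the Appendix.

### A. Proof Idea for Theorem 1

The long-run root mean square of the free output is a norm on the marginal modes, and $A$ preserves it. Lemma 2 shows that $v_h$ approximates this norm for every admissible plant. Lemma 3 shows that the guesses cannot resonate with the plant, so hits occur at a predictable rate.

From these facts, Lemma 4 shows that a state of size $2^\ell$ shrinks by at least $c\,2^\ell/\ell^2$ over $2^\ell\ell^{O(1)}$ frames, unless the noise is unusually large. Lemma 5 turns this decrease into moment bounds that are uniform in time.

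For part 2, we choose a plant on which memoryless feedback preserves area. It therefore cannot remove the entropy added by the noise.

### B. Supporting Results

Let $\mathcal E$ be the real invariant subspace belonging to the eigenvalues of $A$ on the unit circle, and let $\Pi$ be the spectral projection onto it. Negative powers of $A$ are always taken on $\mathcal E$. Put
$$\mathcal A=A^{3n}|_{\mathcal E},\qquad \mathcal B=[A^{n-1}B\ \cdots\ AB\ \ B],\qquad \mathcal Hx=(Hx,HAx,\dots,HA^{2n-1}x).$$

**Lemma 2.** *The function $v_h$ is $(2h^2)^{2n}$-Lipschitz. Under A2, there is an inner product on $\mathcal E$, with norm $\|\cdot\|$, for which $A$ is an isometry and the following hold.*

1. *For $z\in\mathcal E$, we have $v_h(\mathcal Hz)=(1+O(h^{-2}))\|z\|$.*
2. *Each sequence $\mathcal A^{-k-1}\Pi\mathcal BJ_i\mathcal H\mathcal A^k$ is the sum of a constant real operator $G_i$ and finitely many terms of the form $e^{\mathrm i\vartheta k}G$, with $G$ constant and $\vartheta\notin2\pi\mathbb Z$. Moreover, $\sum_i\langle z,G_iz\rangle^2\ge c\|z\|^4$ on $\mathcal E$.*

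*Proof Sketch.* As in Prony's method, $2n$ terms determine a sequence in $\mathcal Z$. The dependence is Lipschitz, and (4) is the McShane extension [14] of the resulting root mean square. Part 2 holds because some linear combination of the $G_i$ is the identity.

**Lemma 3.** *Let $\Lambda\ge1$, let $\psi:\mathbb T^n\to\mathbb R^{D+1}$ be $\Lambda$-Lipschitz, and let $\theta\in\mathbb R^n$. Let $\mathcal I$ consist of $K$ consecutive integers, and suppose the points $\psi_k$ satisfy $|\psi_k-\psi(k\theta)|\le\Lambda K^{-1/2}$ for $k\in\mathcal I$. Then, for every box $\mathcal R\subseteq\mathbb T^{D+1}$ of volume $P$ and every $\vartheta\in\mathbb R$,*
$$\Big|\sum_{k\in\mathcal I}\big(\mathbf 1\{k^2\alpha-\psi_k\in\mathcal R\}-P\big)e^{\mathrm i\vartheta k}\Big|\le CK^{1-\gamma},$$
*where $C,\gamma>0$ depend only on $n,D,\Lambda$.*

*Proof Sketch.* Quadratic exponential sums with these coefficients are small, uniformly in their linear term. The indicator is squeezed between Lipschitz functions, which are approximated by trigonometric polynomials.

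Choose $\lambda\in(0,1)$ and a norm $|\cdot|_{\rm s}$ on $\ker\Pi$ such that $|Ax|_{\rm s}\le\lambda|x|_{\rm s}$. Define the norm
$$V(x)=\|\Pi x\|+|x-\Pi x|_{\rm s},$$
which satisfies $V(Ax)\le V(x)$. Write $V_k=V(X_{3nk})$ and $\mathcal G_k=\mathcal F_{3nk}$.

**Lemma 4.** *Suppose A2 holds and Algorithm 1 is applied. There is $c>0$ such that the following holds for all sufficiently large $\ell\in\mathbb N$ and all $k_0\in\mathbb N_0$. Put $\rho=2^\ell$, $T=T_{\ell+4}$, $t_0=3nk_0$ and*
$$\Xi=\max_{t_0\le t<t_0+3nT}\Big(|W_t|+|E_t|+\Big\|\sum_{s=t_0}^tA^{-s-1}\Pi W_s\Big\|\Big).$$
*On every sample path with $\rho\le\|\Pi X_{t_0}\|<2\rho$, $|X_{t_0}-\Pi X_{t_0}|_{\rm s}\le\rho^{3/4}$ and $\Xi\le\rho^{3/4}$,*
$$V_{k_0+T}\le V_{k_0}-c\rho\ell^{-2}.$$

*Proof Sketch.* In rotating coordinates, the state approximately follows a differential equation with periodic coefficients. The first-order effect of the inputs vanishes over a period. Their second-order effect on the norm is minus a sum of squares.

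**Lemma 5.** *Suppose A1–A2 hold and Algorithm 1 is applied. Let $\beta\in(0,1)$ and $r\ge1$, and let $N:\mathbb R^n\to\mathbb N$ be Borel. Suppose that for all $k$, with $N=N(X_{3nk})$,*
$$\mathbb E\big[V_{k+N}^q\mid\mathcal G_k\big]^{1/q}\le V_k-N^\beta\qquad\text{on }\{V_k\ge r\}. \tag{7}$$
*Then (6) holds whenever $1\le p<\beta q-1$.*

*Proof Sketch.* Following Pemantle and Rosenthal [13], we decompose according to the start of the current excursion above $r$. One supermartingale controls both its height and its duration.

### C. Proof of Theorem 1

*Proof of part 1.* We have $|J_i\hat y_k|\le h_k$, and $v\le4$ whenever $\chi(v)\ne0$. Hence (5) gives $|\mathbf u_k|\le U_{\max}$, which proves G1.

Choose $\beta\in(0,1)$ with $p<\beta q-1$. We verify (7) for large $r$. Let $x=X_{3nk}$ and suppose $V(x)\ge r$.

*Case 1:* $|x-\Pi x|_{\rm s}\ge\sqrt{V(x)}$. Take $N=1$. Then
$$V_{k+1}\le V_k-(1-\lambda)\sqrt{V_k}+C\sum_{t=3nk}^{3nk+3n-1}(1+|W_t|).$$
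Minkowski's inequality and A1 give (7).

*Case 2:* $|x-\Pi x|_{\rm s}<\sqrt{V(x)}$. Choose $\rho=2^\ell$ with $\rho\le\|\Pi x\|<2\rho$, and take $N=T_{\ell+4}$. By (3), $\rho\le N\le\rho\,\ell^{O(1)}$. For large $r$, both conditions on the state in Lemma 4 hold with $k_0=k$.

On every path, $V_{k+N}\le V_k+C(N+\Xi)$. If $\Xi>\rho^{3/4}$, each of $N$, $\Xi$ and $\rho$ is at most $N\rho^{-3/4}\Xi$. If $\Xi\le\rho^{3/4}$, Lemma 4 applies. In both situations,
$$V_{k+N}\le V_k-c\rho\ell^{-2}+CN\rho^{-3/4}\,\Xi .$$

The sums in $\Xi$ form a martingale whose increments have bounded conditional $q$-th moments. By the inequalities of Doob and Burkholder, their maximum has conditional $L^q$ norm $O(N^{1/2})$. The maximum of $|W_t|+|E_t|$ has conditional $L^q$ norm $O(N^{1/q})$. Therefore
$$\mathbb E\big[V_{k+N}^q\mid\mathcal G_k\big]^{1/q}\le V_k-c\rho\ell^{-2}+CN^{3/2}\rho^{-3/4}.$$
Both $N^{3/2}\rho^{-3/4}$ and $N^\beta$ are $o(\rho\ell^{-2})$, so (7) holds for large $r$.

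Lemma 5 now gives (6). Since $q>3$, we may take $p=2$. ∎

*Proof of part 2.* By padding with zeros, it suffices to treat $n=2$ and $m=d=1$. Let
$$A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad H=\begin{bmatrix}0&1\end{bmatrix},\quad W_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I),\quad E_t=0. \tag{8}$$
This system is controllable and observable, and satisfies A1–A2. After conditioning on $(\xi_t)$, we may assume $U_t=\pi_t(Y_t)$. Then
$$X_{t+1}=\Psi_t(X_t)+W_t,\qquad \Psi_t(x_1,x_2)=\big(x_2,\,-x_1+\pi_t(x_2)\big).$$
The map $\Psi_t$ is a Borel bijection, and it preserves Lebesgue measure by Fubini's theorem.

For a planar random vector $Z$ with density $f$, let $\mathsf N(Z)=(2\pi e)^{-1}\exp(-\int f\log f)$ be its entropy power. We use two standard facts [16]. The first is $\mathbb E|Z|^2\ge2\mathsf N(Z)$. The second is $\mathsf N(Z+Z')\ge\mathsf N(Z)+\mathsf N(Z')$ for independent $Z,Z'$.

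For $t\ge1$, the state has a bounded density and a finite second moment, so its entropy is finite. We have $\mathsf N(X_1)=\mathsf N(W_t)=1$ and $\mathsf N(\Psi_t(X_t))=\mathsf N(X_t)$. Induction gives $\mathsf N(X_t)\ge t$, and hence $\mathbb E|X_t|^2\ge2t$. ∎

## V. Examples

Algorithm 1 with $n=2$, $m=d=1$ and any $U_{\max}>0$ is a single controller. It covers all three of the following systems.

- **System 1:** a scalar plant with $|A|\le1$, $B\ne0$, i.i.d. zero-mean Gaussian disturbances and exact measurements. This is the setting of [1]. A1 holds for every $q$, so every moment of the state is bounded.
- **System 2:** the oscillator (8). From $x_0=0$, zero input gives $\mathbb E|X_t|^2=2t$, and no bounded memoryless policy does better. With one bit, every moment is bounded.
- **System 3:** $A=\begin{bmatrix}0&1\\-1&1\end{bmatrix}$, with $B,H$ as in (8). The disturbance coordinates are i.i.d. Student variables with four degrees of freedom, and the sensor rounds down to an integer. Here $A^6=I$ but $|A|>1$, and the noise has no fourth moment. A1 holds with $q=7/2$, so G2 holds.

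We report no simulations, because the time scales are too long. Even for $n=m=d=1$, formula (3) gives $T_5=2^{43}$.

## VI. Conclusion

Given a clock and an order bound, one bit of memory suffices for mean square boundedness of every system satisfying A1–A2, using noisy outputs and arbitrarily small inputs. From order two on, the bit is also necessary.

Three restrictions remain. The order bound fixes the frame length, Lyapunov stability provides the conserved amplitude that (4) measures, and the clock supplies the guesses. We do not know whether a finite-memory controller can dispense with any of them.

## References

[1] S. Siriya, J. Zhu, D. Nešić, and Y. Pu, "Learning-based adaptive control for stochastic linear systems with input constraints," arXiv:2209.07040, 2022.

[2] S. Siriya, J. Zhu, D. Nešić, and Y. Pu, "Stability bounds for learning-based adaptive control of discrete-time multi-dimensional stochastic linear systems with input constraints," arXiv:2304.00569, 2023.

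[3] S. Siriya, J. Zhu, D. Nešić, and Y. Pu, "A framework for adaptive stabilisation of nonlinear stochastic systems," arXiv:2511.17436, 2025.

[4] C. Lei, S. Siriya, D. Nešić, and Y. Pu, "Non-asymptotic bounds of learning-based linear MPC with input constraints and unbounded stochastic noise," arXiv:2607.13513, 2026.

[5] F. Ramponi, D. Chatterjee, A. Milias-Argeitis, P. Hokayem, and J. Lygeros, "Attaining mean square boundedness of a marginally stable stochastic linear system with a bounded control input," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[6] D. Chatterjee, F. Ramponi, P. Hokayem, and J. Lygeros, "On mean square boundedness of stochastic linear systems with bounded controls," *Syst. Control Lett.*, vol. 61, 2012.

[7] P. K. Mishra, D. Chatterjee, and D. E. Quevedo, "Output feedback stable stochastic predictive control with hard control constraints," *IEEE Control Syst. Lett.*, vol. 1, 2017.

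[8] H.-B. Dürr, M. S. Stanković, C. Ebenbauer, and K. H. Johansson, "Lie bracket approximation of extremum seeking systems," *Automatica*, vol. 49, 2013.

[9] A. Scheinker and M. Krstić, "Minimum-seeking for CLFs: Universal semiglobally stabilizing feedback under unknown control directions," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[10] A. Scheinker and M. Krstić, "Extremum seeking with bounded update rates," *Syst. Control Lett.*, vol. 63, 2014.

[11] Z. Artstein, "Examples of stabilization with hybrid feedback," in *Hybrid Systems III*, Springer, 1996.

[12] T. M. Cover, "Hypothesis testing with finite statistics," *Ann. Math. Statist.*, vol. 40, 1969.

[13] R. Pemantle and J. S. Rosenthal, "Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$," *Stochastic Process. Appl.*, vol. 82, 1999.

[14] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.

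[15] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*. Wiley, 1974.

[16] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

## Appendix

### A. Analysis for Lemma 2

The function $v_h$ is a finite infimum of $(2h^2)^{2n}$-Lipschitz functions, so it has the same Lipschitz bound.

*Part 1.* Let $y,y'\in\mathcal Z$ and $N=h^2$. The difference $\delta^{(0)}=y-y'$ is annihilated by a monic polynomial of degree $2n$ with roots $\lambda_1,\dots,\lambda_{2n}$ on the unit circle. Define
$$\delta^{(j)}_t=\delta^{(j-1)}_{t+1}-\lambda_j\delta^{(j-1)}_t.$$
Then $\delta^{(2n)}=0$, $|\delta^{(j)}_0|\le2^j\max_{s\le j}|y_s-y'_s|$, and
$$\max_{t<N}|\delta^{(j-1)}_t|\le|\delta^{(j-1)}_0|+N\max_{t<N}|\delta^{(j)}_t|.$$
Iterating gives
$$\max_{t<N}|y_t-y'_t|\le(2N)^{2n}\max_{s<2n}|y_s-y'_s|.$$
By the triangle inequality, if $w$ consists of the first $2n$ terms of some $y\in\mathcal Z$, then $y$ itself attains the infimum in (4).

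For $z\in\mathcal E$, the sequence $(HA^tz)_t$ belongs to $\mathcal Z$. Indeed, it is annihilated by the characteristic polynomial of $A|_{\mathcal E}$, which we pad to degree $n$ with roots at one.

By Lyapunov stability, $A|_{\mathcal E}$ is diagonalizable over $\mathbb C$. Write $z=\sum_\nu z_\nu$ with $Az_\nu=\nu z_\nu$, the sum running over distinct eigenvalues. The cross terms in $|HA^tz|^2$ have bounded partial sums, so
$$v_h(\mathcal Hz)^2=\frac1N\sum_{t<N}|HA^tz|^2=\sum_\nu|Hz_\nu|^2+O(|z|^2/N).$$
Define $\|z\|^2=\sum_\nu|Hz_\nu|^2$. This quadratic form is preserved by $A$, and it is positive definite by detectability. Part 1 follows.

*Part 2.* Diagonalizing $\mathcal A$ gives the stated expansion. The operator $G_i$ is the Cesàro mean of the sequence, so it is real.

By stabilizability, $\Pi\mathcal B$ maps onto $\mathcal E$. By detectability, $\mathcal H$ is injective on $\mathcal E$. Hence there is $J=\sum_ia_iJ_i$ for which $\mathcal A^{-1}\Pi\mathcal BJ\mathcal H$ is the identity on $\mathcal E$. Taking Cesàro means shows that $\sum_ia_iG_i$ is also the identity. By the Cauchy–Schwarz inequality,
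$$\|z\|^4\le\Big(\sum_ia_i^2\Big)\sum_i\langle z,G_iz\rangle^2.\qquad∎$$

### B. Analysis for Lemma 3

Write $\mathbf e(x)=e^{2\pi\mathrm ix}$.

*Step 1: Exponential sums.* Let $j\in\mathbb Z^{D+1}$ be nonzero, and let $j_*$ be an integer nearest to $j\cdot\alpha$. Since $x^{D+2}-2$ is irreducible, $j\cdot\alpha-j_*$ is a nonzero algebraic integer in a field of degree $D+2$. Its field norm has modulus at least one, and its other $D+1$ conjugates are $O(|j|)$. Thus
$$\operatorname{dist}(j\cdot\alpha,\mathbb Z)\ge c|j|^{-D-1}.$$

Van der Corput's inequality [15, Ch. 1] gives, for $|a_k|\le1$ and integers $1\le R\le K$,
$$\Big|\sum_{k\in\mathcal I}a_k\Big|^2\le\frac{2K^2}R+4K\max_{1\le u<R}\Big|\sum_{k,\,k+u\in\mathcal I}a_{k+u}\overline{a_k}\Big|.$$
Take $R=\lceil K^{1/(2D+3)}\rceil$ and $a_k=\mathbf e(k^2j\cdot\alpha+kb)$, where $b\in\mathbb R$ and $0<|j|_\infty\le R$. The inner sum is geometric with ratio $\mathbf e(2uj\cdot\alpha)$, so it is $O(R^{2D+2})$. Hence $\sum_{k\in\mathcal I}a_k=O(KR^{-1/2})$, uniformly in $b$ and in the position of $\mathcal I$.

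*Step 2: Lipschitz functions.* Let $\Phi:\mathbb T^{D+1}\times\mathbb T^{n+1}\to\mathbb C$ be bounded by one and $\Lambda'$-Lipschitz, with $\Lambda'\ge1$. Its Fejér mean of order $Q$ in each variable differs from it by $O(\Lambda'Q^{-1/2})$. This mean has $O(Q^{D+n+2})$ coefficients, each of modulus at most one.

Choose $Q=\lceil R^{1/(4(D+n+2))}\rceil$, and apply Step 1 to the terms that depend on the first argument. For some $\gamma\in(0,1/4)$ and all $\theta'\in\mathbb R^{n+1}$, we obtain
$$\sum_{k\in\mathcal I}\Big(\Phi(k^2\alpha,k\theta')-\int\Phi(\omega,k\theta')\,d\omega\Big)=O(\Lambda'K^{1-2\gamma}). \tag{9}$$

*Step 3: Indicators.* Put $\delta=K^{-\gamma}$. Using the distances to $\mathcal R$ and to its complement, choose $O(1/\delta)$-Lipschitz functions $\Phi^\pm:\mathbb T^{D+1}\to[0,1]$, with integrals $P+O(\delta)$, such that
$$\Phi^-(\omega)\le\mathbf 1_{\mathcal R}(\omega')\le\Phi^+(\omega)\qquad\text{whenever }\operatorname{dist}(\omega,\omega')\le\Lambda\delta.$$
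The indicator in the lemma lies between the two numbers $\Phi_k^\pm=\Phi^\pm(k^2\alpha-\psi(k\theta))$. The sum to be estimated therefore has modulus at most
$$\Big|\sum_{k\in\mathcal I}(\Phi^-_k-P)e^{\mathrm i\vartheta k}\Big|+\sum_{k\in\mathcal I}(\Phi_k^+-\Phi_k^-).$$
By (9) with $\theta'=(\theta,\vartheta/2\pi)$, both terms are $O(K\delta+K^{1-2\gamma}/\delta)=O(K^{1-\gamma})$. ∎

### C. Analysis for Lemma 4

The inputs are bounded and $\Xi\le\rho^{3/4}$. Hence $X_t-\Pi X_t=O(\rho^{3/4})$ for $t_0\le t\le t_0+3nT$. Put $z_k=\rho^{-1}\mathcal A^{-k}\Pi X_{3nk}$. For $k_0\le k\le k_0+T$,
$$z_k=z_{k_0}+\frac1\rho\sum_{\substack{k_0\le j<k\\ j\text{ a hit}}}\mathcal A^{-j-1}\Pi\mathcal B\mathbf u_j+O(\rho^{-1/4}). \tag{10}$$

Cut the $T$ frames into blocks of $K=2^{\lfloor\ell/2\rfloor}$ frames. In Steps 1 and 2 we consider one block, with first frame $k_1$. We write $z=z_{k_1}$ and $z^{[h]}=2^{\ell-h}z$, and assume $1/2\le\|z\|\le4$. Step 3 justifies this assumption.

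Within the block, (10) gives $z_k=z+O(\rho^{-1/4})$. No input is applied while outputs are being checked, so
$$\mathbf Y_k=\rho\,\mathcal H\mathcal A^kz+O(\rho^{3/4}). \tag{11}$$

*Step 1: The input at a hit.* Suppose $k$ is a hit of level $h$. Then $|\mathbf Y_k|_\infty\le(h+1)2^h$. On the other hand, (11) and the injectivity of $\mathcal H$ on $\mathcal E$ give $|\mathbf Y_k|\ge c\rho$. Hence $h\ge\ell/2$ for large $\ell$. Moreover,
$$\hat y_k=\mathcal H\mathcal A^kz^{[h]}+O(\eta_h+2^{-h}\rho^{3/4}).$$

We now apply Lemma 2. The Lipschitz constant of $v_h$ is $O(h^{4n})$, and $h^{4n}\eta_h=O(\ell^{-2})$. The quantity $h^{4n}2^{-h}\rho^{3/4}$ is $O(\ell^{-2})\|z^{[h]}\|$ if $h\le2\ell$, and $O(\ell^{-2})$ otherwise. Therefore
$$v_h(\hat y_k)=(1+O(\ell^{-2}))\|z^{[h]}\|+O(\ell^{-2}).$$
By the support of $\chi$, we have $\mathbf u_k=0$ unless $|h-\ell|\le4$.

For these nine levels, the phases $\varphi_{h,i}$ change by $O(K/\rho)$ within the block. With the phases evaluated at $k_1$, (5) becomes
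$$\mathbf u_k=\frac{U_{\max}}{5Lh}\Big[\chi(\|z^{[h]}\|)\sum_i\big(\cos\varphi_{h,i}-\|z^{[h]}\|\sin\varphi_{h,i}\big)J_i\mathcal H\mathcal A^kz^{[h]}+O(\ell^{-2})\Big]. \tag{12}$$

*Step 2: Summing over hits.* Fix $h$ with $|h-\ell|\le4$, and put $\psi_k=\big(0,\mathbf Y_k/(2h\,2^h)\big)$. Since $\psi_k=O(1/\ell)$, frame $k$ is a hit of level $h$ exactly when $k^2\alpha-\psi_k$ lies, modulo one, in
$$\Big(\frac1{h+1},\frac1h\Big]\times\Big[\frac12-\frac{\eta_h}{2h},\frac12+\frac{\eta_h}{2h}\Big]^D.$$
This box has volume $P_h$.

By (11), $\psi_k$ is within $O(K^{-1/2})$ of $\big(0,\mathcal H\mathcal A^kz^{[h]}/(2h)\big)$. The latter has the form $\psi(k\theta)$, where $2\pi\theta$ lists the arguments of the eigenvalues of $\mathcal A$, padded with zeros, and $\psi$ is $O(1)$-Lipschitz. Lemma 3 therefore applies. Its error $O(K^{1-\gamma})$ is $O(KP_h\ell^{-2})$, because $1/P_h$ grows only polynomially in $\ell$.

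Taking $\vartheta=0$ shows that the block contains $O(KP_h)$ hits of level $h$. For the finitely many frequencies in part 2 of Lemma 2, $\sum_ke^{\mathrm i\vartheta k}=O(1)$. Consequently,
$$\sum_{\text{hits }k\text{ of level }h}\mathcal A^{-k-1}\Pi\mathcal BJ_i\mathcal H\mathcal A^k=KP_h\big(G_i+O(\ell^{-2})\big). \tag{13}$$

For $|h-\ell|\le4$ and any $z\in\mathcal E$, define
$$f_{h,i}(z)=\chi(\|z^{[h]}\|)G_iz^{[h]},\qquad g_{h,i}(z)=-\|z^{[h]}\|f_{h,i}(z),\qquad \tau_h=\frac{U_{\max}P_hT}{5Lh\rho},$$
and
$$F(z,s)=\sum_{|h-\ell|\le4}\sum_i\tau_h\big[f_{h,i}(z)\cos\varphi_{h,i}(k_0+sT)+g_{h,i}(z)\sin\varphi_{h,i}(k_0+sT)\big].$$
The fields $f_{h,i},g_{h,i}$ are smooth and compactly supported, and depend on $h$ and $\ell$ only through $h-\ell$. By (3), $c/\ell\le\tau_h\le C/\ell$. Hence $F$ and its first two derivatives in $z$ are $O(1/\ell)$.

By (12) and (13), the block contributes
$$\frac KT\Big(F\Big(z_{k_1},\frac{k_1-k_0}T\Big)+O(\ell^{-3})\Big) \tag{14}$$
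to the input term in (10).

*Step 3: An integral equation.* Put $\zeta_0=z_{k_0}$, so that $1\le\|\zeta_0\|<2$. There are $T/K$ blocks. Induction over them, using (10) and (14), gives $z_k=\zeta_0+O(1/\ell)$. For large $\ell$, the assumption $1/2\le\|z_{k_1}\|\le4$ thus holds in every block.

Set $\zeta(s)=z_{k_0+\lfloor sT\rfloor}$. Replacing the sum of the terms (14) by an integral costs $O(\rho^{-1/4})$. Uniformly for $s\in[0,1]$,
$$\zeta(s)=\zeta_0+\int_0^sF(\zeta(s'),s')\,ds'+O(\ell^{-3}). \tag{15}$$
In particular, $\zeta(s)=\zeta_0+\int_0^sF(\zeta_0,s')\,ds'+O(\ell^{-2})$. Substituting this into (15) and using Taylor's formula gives
$$\zeta(1)-\zeta_0=\int_0^1F(\zeta_0,s)\,ds+\int_0^1\partial_zF(\zeta_0,s)\int_0^sF(\zeta_0,s')\,ds'\,ds+O(\ell^{-3}). \tag{16}$$

*Step 4: The decrease.* As a function of $s$, the phase with index $(h,i)$ has frequency $\nu_{h,i}=(2i-1)T/T_h$. These frequencies are positive integers, bounded independently of $\ell$. They are distinct, because the $T_h$ are distinct powers of two and $2i-1$ is odd.

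The first integral in (16) therefore vanishes. So do all terms of the second integral that involve two different frequencies. For a single phase $\varphi$ of frequency $\nu$,
$$\int_0^1\sin\varphi(s)\int_0^s\cos\varphi(s')\,ds'\,ds=\frac1{4\pi\nu}.$$
Exchanging sine and cosine changes the sign, and the other two combinations give zero.

For $f=f_{h,i}$ and $g=g_{h,i}$, the product rule gives
$$(\partial_zg)f-(\partial_zf)g=-2^{\ell-h}\frac{\langle z,f\rangle}{\|z\|}\,f.$$
Since $\zeta(1)-\zeta_0=O(\ell^{-2})$, expanding the norm at $\zeta_0$ yields
$$\|\zeta(1)\|-\|\zeta_0\|=-\sum_{h,i}\frac{2^{\ell-h}\tau_h^2}{4\pi\nu_{h,i}}\,\frac{\langle\zeta_0,f_{h,i}(\zeta_0)\rangle^2}{\|\zeta_0\|^2}+O(\ell^{-3}).$$

Every summand is nonnegative. For $h=\ell$ we have $f_{\ell,i}(\zeta_0)=G_i\zeta_0$. By part 2 of Lemma 2, the right side is therefore at most $-c\ell^{-2}$ for large $\ell$. Multiplying by $\rho$ and adding the stable component, which is $O(\rho^{3/4})$, proves the lemma. ∎

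### D. Analysis for Lemma 5

Redefine $N(x)=1$ when $V(x)<r$. For each $s\in\mathbb N_0$, the *run from frame $s$* is given by
$$\sigma_0=s,\qquad N_j=N(X_{3n\sigma_j}),\qquad\sigma_{j+1}=\sigma_j+N_j,$$
stopped at the first $j$ with $V_{\sigma_j}<r$. Along the run, put
$$Z_j=V_{\sigma_j}+\sum_{i<j}N_i^\beta,$$
and keep $Z_j$ constant after the run stops. By (7) and Minkowski's inequality, $(Z_j^q)$ is a nonnegative supermartingale. Hence $R_s=\sup_jZ_j$ satisfies $\mathbb P(R_s\ge u\mid\mathcal G_s)\le(V_s/u)^q$. Integrating this tail, with $a=p/\beta<q$, gives
$$\mathbb E\big[R_s^a\,\mathbf 1\{R_s\ge u\}\mid\mathcal G_s\big]\le CV_s^q\,u^{a-q}\qquad(u>0). \tag{17}$$

Now apply the same recursion from frame $0$ without stopping, and call the resulting frames *sampled*. Fix $t$, let $k=\lfloor t/3n\rfloor$, and let $\kappa$ be the last sampled frame not exceeding $k$. Each horizon is known at its start, so $\kappa$ is a stopping time for $(\mathcal G_j)$.

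If $V_\kappa\ge r$, then (7) forces $N(X_{3n\kappa})^\beta\le V_\kappa$. Otherwise $N(X_{3n\kappa})=1$. Also, $V(X_{j+1})\le V(X_j)+C(1+|W_j|)$ for all $j$. Minkowski's inequality then gives
$$\mathbb E\big[|X_t|^p\mid\mathcal G_\kappa\big]\le C\big(V_\kappa+N(X_{3n\kappa})\big)^p\le C(1+V_\kappa^a). \tag{18}$$

Let $\Omega_0$ be the whole sample space, and let $\Omega_s=\{V_{s-1}<r\}$ for $s\ge1$. If $V_\kappa\ge r$, then $\kappa$ belongs to the run from some frame $s\le k$ for which $\Omega_s$ occurs, and this run extends beyond $k$. Thus $V_\kappa\le R_s$. By subadditivity of $u\mapsto u^\beta$, we also have $(k+1-s)^\beta\le R_s$. Applying (17),
$$\mathbb EV_\kappa^a\le r^a+C\sum_{s=0}^k\mathbb E\big[\mathbf 1_{\Omega_s}V_s^q\big]\,(k+1-s)^{p-\beta q}.$$

The expectation in the sum is at most $C|x_0|^q$ for $s=0$. For $s\ge1$ it is at most $C$, by A1 and G1. Since $\beta q-p>1$,
$$\mathbb EV_\kappa^a\le C\Big(1+\frac{|x_0|^q}{1+k}\Big).$$
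Together with (18), this proves (6). ∎
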